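\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\usepackage[margin=1.1in]{geometry}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\bo}{\mathbf{0}}
\newcommand{\dif}{\mathrm{d}}
\newcommand{\T}{{\mathrm{\scriptscriptstyle T}}}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}

\begin{document}

\begin{center}
{\Large A Short Proof for Generalized Metropolis--Hastings Sampling}

\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\paragraph{Abstract.}
Many irreversible Markov chain Monte Carlo (MCMC) algorithms transform the current state when a proposal is rejected. Song and Tan (2020) formulated such algorithms as generalized Metropolis--Hastings sampling, and showed that generalized detailed balance holds and the target is stationary. We prove this result in two equations, on an arbitrary $\sigma$-finite space and for a transformation which need not be an involution. The next state is compared with the state that a rejection would have produced. Rejections then contribute nothing, and acceptances contribute the integral of an antisymmetric function. Neither the rejection probability nor the validity of ordinary Metropolis--Hastings sampling is used. Furthermore, the same calculation applies to Hamiltonian assisted Metropolis sampling (HAMS), including its versions with singular noise.

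\section{Introduction}

A basic task in statistical computing is to simulate from a density $\pi(y)$ known up to a constant factor. An MCMC algorithm does so by running a Markov chain, and the first thing to be verified is that $\pi$ is stationary for the chain. For the algorithm of Metropolis et al.\ (1953) and Hastings (1970), this is usually deduced from detailed balance. A rejected proposal leaves the chain in place and cannot disturb that balance.

Various irreversible algorithms, however, move upon rejection. One group negates a momentum (Horowitz, 1991; Fang et al., 2014). Another group flips a binary direction (Gustafson, 1998; Ma et al., 2016). Song and Tan (2020) introduced HAMS, which belongs to the first group, together with a framework where a rejection sends $y$ to $Jy$ for any volume-preserving symmetry $J$ of the target. Their main theoretical result is their Proposition~3, which gives generalized detailed balance and stationarity in this framework. Their Propositions~1 and~2 on HAMS are deduced from it, and the framework is also used by Song and Tan (2022) and Zhou and Tan (2025).

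This article makes two contributions. First, we give a shorter proof of that result, in the broader form stated in Supplement Section~III of Song and Tan (2020). The proof also shows that symmetry of the target under $J$ is necessary for stationarity. Second, we apply the same calculation to proposals without a density, and obtain the validity of HAMS and its singular versions HAMS-A/B. Their rejection-free property is checked directly. The ingredients are classical and are credited in Sections~\ref{sec:review} and~\ref{sec:compare}. What we offer is an argument with fewer steps.

\vspace{.1in}\textbf{Notation.}
Let $\mathcal Y$ carry a $\sigma$-finite measure $\dif y$, for example a product of Lebesgue and counting measures. Densities refer to this measure. All sets and functions are measurable, jointly so when there are several arguments. Throughout, $J:\mathcal Y\to\mathcal Y$ is a bijection, with measurable inverse, which preserves $\dif y$. Any orthogonal matrix is an example, and $J^2$ need not be the identity. An acceptance ratio with zero denominator is read as $1$. Results in cited papers are numbered as in their arXiv versions.

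\section{Related methods} \label{sec:review}

We recall the algorithm and two existing ways of justifying it. The current state, the proposal and the next state are denoted by $y_0$, $y^*$ and $y_1$.

\vspace{.05in}\textit{Generalized Metropolis--Hastings sampling} (GMH).
\begin{itemize}
\item Draw $y^*$ with conditional density $Q(\cdot|y_0)$.
\item Move to $y_1=y^*$ with probability
\begin{equation} \label{eq:rho}
\rho(y^*|y_0)=\min\left\{1,\frac{\pi(J^{-1}y^*)\,Q(Jy_0|J^{-1}y^*)}{\pi(y_0)\,Q(y^*|y_0)}\right\},
\end{equation}
and otherwise move to $y_1=Jy_0$.
\end{itemize}
A state $y_1\ne Jy_0$ can only be reached by acceptance, so the transition density there is $K(y_1|y_0)=Q(y_1|y_0)\rho(y_1|y_0)$. Song and Tan (2020) assume that
\begin{equation} \label{eq:inv}
\int_{J(C)}\pi(y)\,\dif y=\int_C\pi(y)\,\dif y\qquad\text{for all } C\subset\mathcal Y,
\end{equation}
which says that $Jy_0\sim\pi$ when $y_0\sim\pi$.

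The original proof of stationarity extends Tierney (1994) and computes the distribution of $y_1$.

\vspace{.05in}\textit{Proof by integration.}
\begin{itemize}
\item Split the kernel into an accepted part and a point mass at $Jy_0$ of weight $1-r(y_0)$, where $r(y_0)$ is the overall probability of acceptance.
\item Show that the accepted part satisfies a balance condition.
\item Integrate both parts against $\pi$. After changes of variables, the terms containing $r$ cancel, and (\ref{eq:inv}) identifies what remains.
\end{itemize}

The shortest argument that we know from the literature removes $J$ first. Andrieu and Livingstone (2019, Proposition~2.5) showed that a skew-reversible kernel is a reversible kernel composed with an involution. See also Andrieu et al.\ (2020), Thin et al.\ (2020), and Cornish and Wang (2026, Proposition~13). These results concern involutions, but the argument adapts to general $J$ as follows.

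\vspace{.05in}\textit{Proof by factorization.}
\begin{itemize}
\item[(a)] Identify GMH as an ordinary Metropolis--Hastings kernel $P$, with proposal density $z\mapsto Q(Jz|y)$, followed by $J$.
\item[(b)] Split $\pi(y)\,\dif y\,P(y,\dif z)$ into an accepted part and a rejected part.
\item[(c)] Check that the accepted part is symmetric.
\item[(d)] Check that the rejected part is symmetric, being carried by the diagonal.
\item[(e)] Integrate the resulting detailed balance, to see that $P$ preserves $\pi$.
\item[(f)] Compose with $J$, and translate both conclusions from $P$ back to $K$.
\end{itemize}
Steps (b)--(e) are the standard proof for Metropolis--Hastings sampling (Tierney, 1998). They are often replaced by a citation, but a self-contained proof has to include them.

\section{Proposed proof}

We first describe the argument and state the result, and then compare it with the proofs above.

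\subsection{Subtracting the outcome of a rejection}

Both existing proofs write down the contribution of rejections and then dispose of it. This can be avoided by studying, for a bounded function $h$, the difference
\[
h(y_1)-h(Jy_0),
\]
which is zero whenever the proposal is rejected. An accepted move from $y$ to $Jz$ gives the difference $h(Jz)-h(Jy)$, and an accepted move from $z$ to $Jy$ gives its negative. By (\ref{eq:rho}), these two moves have equal weight when $y_0\sim\pi$. Hence the difference has mean zero. The complete proof of the following result is written out in Supplement Section~\ref{sec:proof1}.

\begin{prop} \label{prop:main}
For GMH with any target density $\pi$ and any proposal density $Q$,
\begin{equation} \label{eq:gdb}
\pi(y_0)K(y_1|y_0)=\pi(J^{-1}y_1)K(Jy_0|J^{-1}y_1)\qquad\text{whenever } y_1\ne Jy_0 .
\end{equation}
If $y_0\sim\pi$, then $y_1$ has the same distribution as $Jy_0$. In particular, $\pi$ is stationary if and only if (\ref{eq:inv}) holds.
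\end{prop}

Equation (\ref{eq:gdb}) is generalized detailed balance. Together with the ``if'' statement, it is Proposition~3 of Song and Tan (2020), for continuous, discrete or mixed variables. No positivity or smoothness is required of $\pi$ or $Q$.

\subsection{Comparison with existing proofs} \label{sec:compare}

Our proof retains the symmetry in step (c), which goes back to Hastings (1970). No proof can omit it, because it is the assertion (\ref{eq:gdb}) itself. The other five steps are replaced by one integral whose integrand is antisymmetric. Thus there is no auxiliary kernel $P$, no function $r$ or point mass, and no passage from reversibility to stationarity. The only tools are one substitution and Fubini's theorem.

Two further ideas are borrowed. Writing the proposal as $Jz$ is the relabeling behind the factorization of Andrieu and Livingstone (2019). Working with increments of a test function, so that holding probabilities disappear, is familiar from generators of jump processes and from Dirichlet forms. Here the increment is measured from $Jy_0$ instead of $y_0$. For $J=I$, our proof is the textbook calculation written in generator form. The gain over factorization is therefore one of economy in an argument which was already short, and involves no new principle.

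\section{Extension to singular proposals}

In HAMS-A/B, the proposal is confined to a null set which depends on the current state. There is then no Lebesgue density $Q$, and Song and Tan (2020) use the density of the noise in its place. We show that the same cancellation justifies this.

\vspace{.1in}\textbf{Proposals driven by noise.}
Let $\mathcal W$ carry a $\sigma$-finite measure $\dif w$, and let $q(w|y)$ be a conditional density on $\mathcal W$. Let $T$ be a mapping of $\mathcal Y\times\mathcal W$ to itself which preserves $\dif y\,\dif w$ and is an involution, that is, $T\circ T$ is the identity.

\vspace{.05in}\textit{GMH driven by noise.}
\begin{itemize}
\item Draw $w\sim q(\cdot|y_0)$ and compute $(z,w')=T(y_0,w)$.
\item Move to $y_1=Jz$ with probability
\begin{equation} \label{eq:rho2}
\min\left\{1,\frac{\pi(z)\,q(w'|z)}{\pi(y_0)\,q(w|y_0)}\right\},
\end{equation}
and otherwise move to $y_1=Jy_0$.
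\end{itemize}

\begin{prop} \label{prop:noise}
If $y_0\sim\pi$ in the preceding algorithm, then
\begin{equation} \label{eq:gdb2}
(y_0,y_1)\quad\text{and}\quad(J^{-1}y_1,Jy_0)\quad\text{have the same distribution.}
\end{equation}
In particular, $\pi$ is stationary under (\ref{eq:inv}).
\end{prop}

Property (\ref{eq:gdb2}) is generalized detailed balance stated for distributions, with rejections included. It also holds for GMH, which is the case $q(w|y)=Q(Jw|y)$ and $T(y,w)=(w,y)$. For $J=I$, Proposition~\ref{prop:noise} is the known validity of involutive MCMC (Andrieu et al., 2020; Neklyudov et al., 2020; Glatt-Holtz et al., 2023). Our proof does not invoke those results.

\vspace{.1in}\textbf{Application to HAMS.}
Let $y=(x,u)\in\mathbb R^k\times\mathbb R^k$ and $\pi(y)\propto\exp\{-H(y)\}$, where $H(y)=U(x)+\|u\|^2/2$ and $U$ is differentiable. Then (\ref{eq:inv}) holds for $J(x,u)=(x,-u)$.

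Let $\phi\in\mathbb R$, and let $A$ be a symmetric $2k\times 2k$ matrix with eigenvalues in $[0,2)$. The matrix $S=2A-A^2$ has the same range $V$ as $A$. The distribution $\mathcal N(\bo,S)$ has density $n(Z)\propto\exp(-Z^\T S^+Z/2)$ on $V$, where $S^+$ is the Moore--Penrose inverse.

\vspace{.05in}\textit{General HAMS.}
\begin{itemize}
\item Draw $Z\sim\mathcal N(\bo,S)$, put $\tilde Z=(\tilde Z_1,\tilde Z_2)=Z-A\nabla H(Jy_0)$, and compute
\begin{gather*}
x^*=x_0+\tilde Z_1,\qquad u^*=-u_0+\tilde Z_2+\phi\{\tilde Z_1+\nabla U(x_0)-\nabla U(x^*)\},\\
Z^*=\tilde Z-A\nabla H(y^*).
\end{gather*}
\item Move to $y^*=(x^*,u^*)$ with probability $\min[1,\pi(y^*)n(Z^*)/\{\pi(y_0)n(Z)\}]$, and otherwise to $Jy_0$.
\end{itemize}
This includes Algorithm~1 of Song and Tan (2020), where $S$ is invertible. To state their Algorithm~2, take $0\le a<2$ and $0\le b\le 2-a$, and put
\[
c=\frac{b}{2-a},\qquad \epsilon=\sqrt{a(2-a)},\qquad \delta=\sqrt{\frac{a}{2-a}},
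\]
so that $\epsilon\delta=a$ and $\delta(2-a)=\epsilon$.

\vspace{.05in}\textit{HAMS-A and HAMS-B.}
\begin{itemize}
\item Draw $\zeta\sim\mathcal N(\bo,I)$ in $\mathbb R^k$, and compute
\[
v=\sqrt c\,u_0+\sqrt{1-c}\,\zeta,\quad x^*=x_0-a\nabla U(x_0)+\epsilon v,\quad G=\nabla U(x_0)+\nabla U(x^*).
\]
\item For HAMS-A, put $u^*=\sqrt c\,(2v-\delta G)-u_0$ and $\zeta^*=\sqrt{1-c}\,(2v-\delta G)-\zeta$.\\
For HAMS-B, put $u^*=u_0-\sqrt c\,\delta G$ and $\zeta^*=\zeta-\sqrt{1-c}\,\delta G$.
\item Move to $y^*$ with probability $\min[1,\exp\{H(y_0)-H(y^*)+\|\zeta\|^2/2-\|\zeta^*\|^2/2\}]$, and otherwise to $Jy_0$.
\end{itemize}

\begin{cor} \label{cor:hams}
General HAMS, HAMS-A and HAMS-B satisfy (\ref{eq:gdb2}) and have $\pi$ as a stationary density. For general HAMS with $S$ invertible, the pointwise identity (\ref{eq:gdb}) also holds.
\end{cor}

This contains Propositions~1 and~2 of Song and Tan (2020), and also covers the deterministic boundary case $a+b=2$. The forward and backward noises are theirs. Volume preservation is checked by successive translations, as is customary for the leapfrog scheme (Neal, 2011). The other main property of HAMS, their Corollary~1, follows by factoring a difference of squares.

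\begin{cor} \label{cor:free}
If $U(x)=\|x\|^2/2$, then general HAMS, HAMS-A and HAMS-B accept every proposal.
\end{cor}

\section{Conclusion}

When a GMH chain is started from its target, the next state has the same distribution as if rejection were certain. This fact follows from one antisymmetric integral, and it reduces stationarity to the assumed symmetry of the target. The calculation is unchanged for proposals driven by noise, and so applies to HAMS with singular variances. Like the result it proves, it concerns balance and stationarity only. Ergodicity and rates of convergence require separate arguments.

\section*{References}
{\small
\begin{list}{}{\leftmargin 1.5em \itemindent -1.5em \itemsep 0pt}
\item Andrieu, C., Lee, A., and Livingstone, S. (2020). A general perspective on the Metropolis--Hastings kernel. arXiv:2012.14881.
\item Andrieu, C. and Livingstone, S. (2019). Peskun--Tierney ordering for Markov chain and process Monte Carlo: beyond the reversible scenario. arXiv:1906.06197.
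\item Cornish, R. and Wang, A. Q. (2026). A categorical account of the Metropolis--Hastings algorithm. arXiv:2601.22911.
\item Fang, Y., Sanz-Serna, J. M., and Skeel, R. D. (2014). Compressible generalized hybrid Monte Carlo. \textit{Journal of Chemical Physics}, 140:174108.
\item Glatt-Holtz, N., Krometis, J., and Mondaini, C. (2023). On the accept--reject mechanism for Metropolis--Hastings algorithms. \textit{Annals of Applied Probability}, 33:5279--5333.
\item Gustafson, P. (1998). A guided walk Metropolis algorithm. \textit{Statistics and Computing}, 8:357--364.
\item Hastings, W. K. (1970). Monte Carlo sampling methods using Markov chains and their applications. \textit{Biometrika}, 57:97--109.
\item Horowitz, A. M. (1991). A generalized guided Monte Carlo algorithm. \textit{Physics Letters B}, 268:247--252.
\item Ma, Y.-A., Fox, E. B., Chen, T., and Wu, L. (2016). Irreversible samplers from jump and continuous Markov processes. arXiv:1608.05973.
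\item Metropolis, N., Rosenbluth, A. W., Rosenbluth, M. N., Teller, A. H., and Teller, E. (1953). Equation of state calculations by fast computing machines. \textit{Journal of Chemical Physics}, 21:1087--1092.
\item Neal, R. M. (2011). MCMC using Hamiltonian dynamics. In \textit{Handbook of Markov Chain Monte Carlo}, 113--162. CRC Press.
\item Neklyudov, K., Welling, M., Egorov, E., and Vetrov, D. (2020). Involutive MCMC: a unifying framework. arXiv:2006.16653.
\item Song, Z. and Tan, Z. (2020). Hamiltonian assisted Metropolis sampling. arXiv:2005.08159.
\item Song, Z. and Tan, Z. (2022). On irreversible Metropolis sampling related to Langevin dynamics. \textit{SIAM Journal on Scientific Computing}, 44:A2089--A2120.
\item Thin, A., Kotelevskii, N., Andrieu, C., Durmus, A., Moulines, E., and Panov, M. (2020). Nonreversible MCMC from conditional invertible transforms: a complete recipe with convergence guarantees. arXiv:2012.15550.
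\item Tierney, L. (1994). Markov chains for exploring posterior distributions. \textit{Annals of Statistics}, 22:1701--1728.
\item Tierney, L. (1998). A note on Metropolis--Hastings kernels for general state spaces. \textit{Annals of Applied Probability}, 8:1--9.
\item Zhou, Y. and Tan, Z. (2025). Discrete Hamiltonian-assisted Metropolis sampling. arXiv:2507.09807.
\end{list}}

\clearpage
\setcounter{section}{0}
\setcounter{equation}{0}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\theequation}{S\arabic{equation}}

\begin{center}
{\Large Supplementary Material}
\end{center}

\section{Proofs}

\subsection{Proof of Proposition~\ref{prop:main}} \label{sec:proof1}

By (\ref{eq:rho}), for all $y,z\in\mathcal Y$,
\begin{equation} \label{eq:m}
m(y,z):=\pi(y)Q(Jz|y)\rho(Jz|y)=\min\{\pi(y)Q(Jz|y),\ \pi(z)Q(Jy|z)\}.
\end{equation}
Hence $m(y,z)=m(z,y)$, which is (\ref{eq:gdb}) when $(y,z)=(y_0,J^{-1}y_1)$.

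Let $y_0\sim\pi$ and let $h$ be bounded. The difference $h(y_1)-h(Jy_0)$ vanishes upon rejection. Writing the proposal as $Jz$, a substitution which preserves the measure, we obtain
\begin{equation} \label{eq:key}
\EE\{h(y_1)-h(Jy_0)\}=\iint\{h(Jz)-h(Jy)\}\,m(y,z)\,\dif y\,\dif z=0,
\end{equation}
because the integrand is integrable ($\iint m\le1$) and changes sign when $y$ and $z$ are exchanged. Thus $y_1$ is distributed as $Jy_0$, and $Jy_0\sim\pi$ is exactly condition (\ref{eq:inv}). \hfill$\square$

\subsection{Proof of Proposition~\ref{prop:noise}}

Put $z_1=J^{-1}y_1$, which equals $y_0$ upon rejection. For bounded $g$, and with $(z,w')=T(y,w)$ inside the integral,
\begin{align*}
&\EE\{g(y_0,z_1)-g(z_1,y_0)\}\\
&\qquad=\iint\{g(y,z)-g(z,y)\}\min\{\pi(y)q(w|y),\ \pi(z)q(w'|z)\}\,\dif y\,\dif w=0,
\end{align*}
because the integrand is integrable and changes sign under the measure-preserving mapping $T$. Hence $(y_0,z_1)$ and $(z_1,y_0)$ have the same distribution. Applying $J$ to the second coordinates gives (\ref{eq:gdb2}). In particular, $y_1$ is distributed as $Jy_0$. \hfill$\square$

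\subsection{Proof of Corollary~\ref{cor:hams}} \label{sec:proof-hams}

We write each algorithm in the form required by Proposition~\ref{prop:noise}. By Fubini's theorem, adding to one block of coordinates a measurable function of the others preserves Lebesgue measure.

For general HAMS, take $w=\tilde Z\in V$, so that $q(w|y)=n\{w+A\nabla H(Jy)\}$, and define
\[
T(x,u,w)=\big(x+w_1,\ u-w_2-\phi\{w_1+\nabla U(x)-\nabla U(x+w_1)\},\ -w\big).
\]
This mapping translates $u$, then translates $x$, and then negates $w$, so it preserves the measure. A second application of $T$ makes the opposite translations, so $T$ is an involution. For $(z,w')=T(y_0,\tilde Z)$ we have
\[
Jz=y^*,\qquad \pi(z)=\pi(y^*),\qquad q(\tilde Z|y_0)=n(Z),\qquad q(w'|z)=n(-Z^*)=n(Z^*).
\]
Hence (\ref{eq:rho2}) is the acceptance probability of general HAMS.

If $S$ is invertible, then for each current state the mapping from $w$ to the proposal is a measure-preserving bijection of $\mathbb R^{2k}$, again by successive translations. It sends $\tilde Z$ to $y^*$ when the state is $y_0$, and sends $w'$ to $Jy_0$ when the state is $z=J^{-1}y^*$. Therefore $Q(y^*|y_0)=n(Z)$ and $Q(Jy_0|J^{-1}y^*)=n(Z^*)$. The algorithm is then GMH, and Proposition~\ref{prop:main} gives (\ref{eq:gdb}).

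For HAMS-A/B, take $w=\zeta$ with the standard normal density, and define
\[
T(x_0,u_0,\zeta)=(x^*,-u^*,-\zeta^*).
\]
Then $Jz=y^*$, and (\ref{eq:rho2}) is the stated acceptance probability. Pass from $(u_0,\zeta)$ to the orthogonal coordinates
\[
v=\sqrt c\,u_0+\sqrt{1-c}\,\zeta,\qquad s=\sqrt{1-c}\,u_0-\sqrt c\,\zeta,
\]
and define $(v^*,s^*)$ from $(u^*,\zeta^*)$ in the same way. Substitution gives $v^*=v-\delta G$ and $s^*=\mp s$, with the upper sign for HAMS-A. Setting $d=v-\delta\nabla U(x_0)$ and using $a=\epsilon\delta$, we find
\begin{equation} \label{eq:leap}
x^*=x_0+\epsilon d,\qquad v=d+\delta\nabla U(x_0),\qquad -v^*=-d+\delta\nabla U(x^*).
\end{equation}
The change of coordinates from $(x_0,u_0,\zeta)$ to $(x_0,d,s)$ is a bijection which preserves Lebesgue measure. By (\ref{eq:leap}), in these coordinates $T$ becomes
\[
(x,d,s)\mapsto(x+\epsilon d,\,-d,\,\pm s),
\]
which is a measure-preserving involution. \hfill$\square$

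\subsection{Proof of Corollary~\ref{cor:free}}

Here $\nabla U(x)=x$ and $\nabla H(y)=y$. For general HAMS, the term multiplied by $\phi$ vanishes, so that $y^*-Jy_0=\tilde Z\in V$. From $Z=\tilde Z+AJy_0$ and $Z^*=\tilde Z-Ay^*$,
\[
Z-Z^*=A(y^*+Jy_0),\qquad Z+Z^*=(2I-A)(y^*-Jy_0).
\]
Since $AS^+(2I-A)$ is the orthogonal projection onto $V$,
\[
Z^\T S^+Z-(Z^*)^\T S^+Z^*=(y^*+Jy_0)^\T(y^*-Jy_0)=2H(y^*)-2H(y_0).
\]
Thus $\pi(y^*)n(Z^*)=\pi(y_0)n(Z)$, and the acceptance probability is $1$.

For HAMS-A/B, (\ref{eq:leap}) gives $v-v^*=\delta(x^*+x_0)$ and $v+v^*=(2-a)d$. Because $\|s^*\|=\|s\|$ and $\delta(2-a)d=\epsilon d=x^*-x_0$,
\[
\|u_0\|^2+\|\zeta\|^2-\|u^*\|^2-\|\zeta^*\|^2=\|v\|^2-\|v^*\|^2=\|x^*\|^2-\|x_0\|^2 .
\]
The exponent in the acceptance probability is therefore zero. \hfill$\square$

\end{document}
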